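# PCA along the paths of any DAG: the minimax rate and the polynomial-time threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a principal component supported on a path of a known directed acyclic graph $G$. Asteris et al. bounded the minimax error for regular layer graphs. We determine it for every DAG, up to universal constants. With $n\ge3$ samples and spike strength $\beta$, it is of order $\min\{1,\sqrt{(1+\beta)H/(\beta^2n)}\}$, where $H$ is the length of a longest path plus the logarithm of the number of paths.

We then ask when this rate can be attained efficiently. The answer is given by a second parameter $\Delta$, the size of the largest diamond order more than half of which fits in $G$. For fixed $\beta$ and any $\eta>0$, a polynomial-time estimator attains the rate from $O(\Delta^{1+\eta}\log p)$ samples, where $p$ is the number of vertices. Under a bipartite planted clique conjecture, $\Delta^{1-\eta}$ samples do not suffice on any sequence of graphs of size polynomial in $\Delta$.

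## 1 Introduction

Principal Component Analysis (PCA) summarizes a data matrix $Y\in\mathbb R^{p\times n}$ by the leading eigenvector of $\widehat\Sigma=YY^\top/n$. When $p$ is large compared with $n$, the population eigenvector can be recovered only under structural assumptions. Such assumptions affect both the number of samples needed in principle and the number needed by a fast algorithm.

**Graph Path PCA.** Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran [1] proposed describing the structure by a directed acyclic graph (DAG) $G$ on the variables, with a source $S$ and a terminal $T$. Let $\mathcal P$ be the collection of $S$-$T$ paths, and let $\mathcal X(G)$ be the set of unit vectors supported within one of them. Their estimator is
$$\widehat x\in\arg\max_{x\in\mathcal X(G)}x^\top\widehat\Sigma x. \tag{1}$$
They analyze it on $(p,k,d)$-layer graphs, which have $k$ equal layers with in- and out-degree $d$ between consecutive layers. Their main result is that the sample complexity is of order $\log(p/k)+k\log d$. The lower bound requires $k\ge4$ and $d\ge10$, and the two error bounds differ by a factor $\sqrt{1+\beta}$. No efficient algorithm is shown to achieve the rate.

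*Which properties of a general graph decide the difficulty of the problem?* We identify one parameter for the statistical question and another for the computational one.

**Our Contributions:**

1. We prove a minimax lower bound for every DAG (Theorem 1). The estimator (1) matches it up to a universal constant at every signal strength (Theorem 2).
2. We give a polynomial-time estimator that attains this rate on every DAG, once $n$ passes a threshold set by the *diamond number* $\Delta(G)$ (Theorem 3).
3. We show by a reduction that the exponent of this threshold is optimal graph by graph, among all polynomial-time estimators (Theorem 4). This is our only conditional result.

The parameters $(p,k,d)$ do not determine the computational difficulty. Section 4 exhibits layer graphs with identical parameters whose thresholds range from about $k$ to about $k^2$.

**Related Work.** Minimax rates for ordinary sparse PCA appear in [2, 3, 4]. Cai, Li and Ma [5] treat general constraint sets. Their lower bound uses local packing numbers and their upper bound an entropy integral, and they match the two in particular examples.

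The closest work is that of Wang, Lou and Pananjady [6], on unions of coordinate subspaces. Their lower bound depends on the Hamming separation of supports, and it is not tight on general graphs. For instance, on one layer of $w$ vertices followed by a single path, it has at most a multiple of $(\log w)/k$ in place of the correct $k+\log w$. They also prove local convergence of the projected power method. For paths, their initialization and their hardness result concern completely connected layers.

Our lower bound keeps the anchor coordinate and the Fano argument of [1, 2]. Its new ingredient is a prior whose magnitudes follow the branching of the graph. Our estimator extends diagonal thresholding [7] and ends with a refinement in the spirit of [4]. The sets it scans are built by recursive greedy, a technique from network design [8, 9]. Diamond orders are close relatives of the hierarchical lattices of [10], and multiscale priors on paths were used for detection in [11]. The reduction uses the rejection kernels, cloning and random rotations of [12], and a conjecture of [13].

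## 2 The Data Model – Sample Complexity on Every Graph

**The graph.** Throughout, $G$ is a DAG on $p$ vertices, each of which lies on an $S$-$T$ path. As in Section 2 of [1], $S$ and $T$ carry variables. Let $\widehat V$ be the set of the other vertices, and let $k\ge1$ be the largest number of them on one path. Put
$$H=k+\log|\mathcal P|.$$
Since $p\le(k+2)|\mathcal P|$ and $|\mathcal P|\le p^k$, we have $\frac12\log p\le H\le2k\log p$.

**The spiked model.** For an unknown $x_\star\in\mathcal X(G)$ we observe
$$Y=\sqrt\beta\,x_\star u^\top+Z, \tag{2}$$
where $u\in\mathbb R^n$ and $Z\in\mathbb R^{p\times n}$ have independent standard Gaussian entries. The columns of $Y$ are i.i.d. $N(0,I+\beta x_\star x_\star^\top)$. Estimators return unit vectors. The loss and the target rate are
$$\ell(\widehat x,x_\star)=\|\widehat x\widehat x^\top-x_\star x_\star^\top\|_F,\qquad \delta=\sqrt{\frac{1+\beta}{\beta^2}\cdot\frac Hn}.$$
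In [1] the support must equal a path. Such vectors are dense in $\mathcal X(G)$ and the expected loss is continuous in $x_\star$, so the minimax risk is the same.

**Gaussian facts.** The letters $c,C$ denote positive universal constants. We use three standard facts. The first two hold with probability at least $1-2e^{-\tau}$.

- **(G1)** [14] The singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\le m_2$, lie within $\sqrt{m_1}+\sqrt{2\tau}$ of $\sqrt{m_2}$.
- **(G2)** [15] A $\chi^2$ variable $X$ with $D$ degrees of freedom and noncentrality $B$ satisfies
$$|X-D-B|\le2\sqrt{(D+2B)\tau}+2\tau\le B/2+2\sqrt{D\tau}+6\tau.$$
- **(G3)** From $X+Z$, with $Z$ standard Gaussian, one can generate $m$ *clones* $X/\sqrt m+Z_i$ with independent standard noise. To do so, mix $X+Z$ with $m-1$ fresh noise matrices, using an orthogonal matrix whose first column has all entries $1/\sqrt m$.

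### 2.1 Lower bound

**Theorem 1 (Lower bound).** *For every $G$, $n\ge1$, $\beta>0$ and every estimator $\widehat x$, there is $x_\star\in\mathcal X(G)$ such that, under (2),*
$$\mathbb P\big(\ell(\widehat x,x_\star)\ge c\min\{1,\delta\}\big)\ge1/4 .$$

On a general graph, all paths may be close in Hamming distance, so vectors with entries of equal magnitude are not enough. We give each vertex a weight proportional to the information revealed by stepping to it.

**Lemma 1 (Spread prior).** *There is a random vector $\xi\in\mathcal X(G)$, taking finitely many values and with $\xi_S=0$, such that for every $y\in\mathbb R^p$,*
$$\mathbb P(\|\xi-y\|\le1/4)\le q:=\min\{1/2,\,e^{-H/40}\}.$$

*Proof.* See Appendix A.

*Proof of Theorem 1.* Take $x_\star=\sqrt{1-\epsilon^2}\,e_S+\epsilon\xi$ with $\epsilon^2=\min\{1/2,\delta^2/240\}$. Let $\mathbb P$ be the joint law of $(\xi,Y)$. Let $\mathbb Q$ be the law under which $Y$ is independent of $\xi$ and has spike $e_S$. The formula for the divergence between Gaussians gives
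$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{n\beta^2\epsilon^2}{2(1+\beta)}\le\frac H{480}\le\frac1{12}\log\frac1q .$$

Form $\widehat\xi$ from column $S$ of $\widehat x\widehat x^\top$ by setting entry $S$ to zero and dividing by $\epsilon\sqrt{1-\epsilon^2}$. Then $\ell(\widehat x,x_\star)\ge\epsilon\|\widehat\xi-\xi\|/\sqrt2$.

The event $E=\{\|\widehat\xi-\xi\|\le1/4\}$ has $\mathbb Q(E)\le q$ by Lemma 1. Apply the inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ to $f=\mathbf 1_E\log(1/q)$. This gives
$$\mathbb P(E)\le\frac1{12}+\frac{\log(2-q)}{\log(1/q)}\le\frac34,$$
because $q^{2/3}(2-q)\le1$ for $q\le1/2$. So the loss exceeds $\epsilon/(4\sqrt2)$ with probability at least $1/4$ under the prior, and hence for some fixed value of $\xi$. ∎

### 2.2 Upper bound

The upper bound allows a general covariance. It replaces the factor $\lambda_1$ of [1] by $\sqrt{\lambda_1\lambda_2}$, as in [3, 5], and its proof follows standard lines.

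**Theorem 2 (Upper bound).** *Consider $n\ge3$ samples from $N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and principal eigenvector $x_\star\in\mathcal X(G)$. The estimator (1) satisfies*
$$\mathbb E\,\ell(\widehat x,x_\star)\le C\min\{1,\delta_\Sigma\},\qquad\delta_\Sigma=\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_1-\lambda_2}\sqrt{\frac Hn}.$$

Under (2) we have $\delta_\Sigma=\delta$. The minimax risk is therefore of order $\min\{1,\delta\}$ on every DAG.

*Proof.* Write the samples as $\sqrt{\lambda_1}u_ix_\star+z_i$, where $z_i\perp x_\star$ is independent of $u_i$ and has covariance at most $\lambda_2I$. Let $U=\|u\|^2/n$, and let $\pi_\star$ be a path supporting $x_\star$.

Write $\widehat x=ax_\star+sw$ with $0\le s\le1$, where $w\perp x_\star$ is a unit vector supported on $\pi\cup\pi_\star$ for some $\pi\in\mathcal P$. The loss is $\sqrt2s$. Optimality of $\widehat x$ gives $s(\lambda_1U-w^\top\widehat\Sigma w)\le2|x_\star^\top\widehat\Sigma w|$. Hence
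$$s(\lambda_1-\lambda_2)U\le2|x_\star^\top\widehat\Sigma w|+(w^\top\widehat\Sigma w-\lambda_2)_++\lambda_2|U-1| .$$

Here $x_\star^\top\widehat\Sigma w=\frac{\sqrt{\lambda_1}}n\sum_iu_iz_i^\top w$ and $w^\top\widehat\Sigma w=\frac1n\sum_i(z_i^\top w)^2$. The vector $w$ lies in one of $|\mathcal P|$ fixed subspaces of dimension at most $2k+1$. Apply (G1) in each, take a union bound, and integrate the tails. Given $u$, the first two terms on the right have expectations at most
$$C\sqrt{\lambda_1\lambda_2UH/n}\qquad\text{and}\qquad C\lambda_2\big(\sqrt{H/n}+H/n\big).$$

We have $\mathbb EU^{-1}=n/(n-2)\le3$. Also $\mathbb E(|U-1|/U)\le C/\sqrt n$, by Cauchy–Schwarz for $n\ge5$ and by the preceding bound for $n=3,4$. Dividing by $(\lambda_1-\lambda_2)U$ and averaging gives $\mathbb Es\le C(\delta_\Sigma+\delta_\Sigma^2)$. Since $s\le1$, the theorem follows. ∎

## 3 An algorithmic approach and its limits

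Write $v\prec w$ if $v\ne w$ and $G$ has a directed path from $v$ to $w$. A vertex set lies within an $S$-$T$ path exactly when it is a chain for $\prec$.

**The diamond number.** The *diamond* $D_J$ is the following partial order on the $4^J$ pairs $(g,a)\in\{0,1\}^J\times\{0,1\}^J$. We put $(g,a)<(g',a')$ if $g_i<g_i'$ at the first position $i$ where $(g_i,a_i)\ne(g_i',a_i')$. Thus $D_J$ consists of two incomparable copies of $D_{J-1}$ lying below two more.

A *placement* of $D_J$ is an injective map $\phi$ from a subset of $D_J$ into $\widehat V$ such that $y<y'$ implies $\phi(y)\prec\phi(y')$. Its *size* is the size of its domain. Define
$$\Delta=\Delta(G)=\max\{4^J:\ D_J\text{ has a placement of size}>4^J/2\}.$$
Any diamond with at most $k$ elements can be placed along a longest path. Also, $D_J$ is a union of $2^J$ chains, obtained by fixing $a$. Hence
$$k/4<\Delta<\min\{2|\widehat V|,\,4k^2\}. \tag{3}$$

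### 3.1 Scan and Project

**Theorem 3 (Efficient estimation).** *For every integer $h\ge1$, Algorithm 1 runs in time $p^{O(h)}\mathrm{poly}(n)$ and does not use $\beta$. Suppose that*
$$n\ge Ch^3\log^2(ek)\,\log p\,\Big(\frac{k^{2/h}\Delta}{\beta^2}+\frac k\beta\Big). \tag{4}$$
*Then for every $x_\star\in\mathcal X(G)$, its output under (2) satisfies $\ell(\widehat x,x_\star)\le C\delta$ with probability at least $1-1/p-e^{-n}$.*

A large constant $h$ gives polynomial time, and by (3) it makes $k^{2/h}$ an arbitrarily small power of $\Delta$. Taking $h=\lceil\log(ek)\rceil$ gives quasi-polynomial time and leaves only logarithmic factors.

The algorithm first looks for a small vertex set that carries a noticeable part of the signal. For vertex sets, write $A\prec A'$ if every vertex of $A$ precedes every vertex of $A'$.

**Lemma 2 (Containers).** *In time $p^{O(h)}$ one can compute a number $N$ with $k\le N\le16k^{2/h}\Delta$, and a family $\mathcal C$ of $p^{O(h)}$ nonempty subsets of $\widehat V$, called containers, with the following property. Let $\mathcal W$ consist of the sets*
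$$W=C_1\cup\dots\cup C_t,\qquad C_i\in\mathcal C,\quad C_1\prec\dots\prec C_t,\quad t|W|\le N .$$
*Then every chain $\sigma\subseteq\widehat V$ satisfies $|\sigma\cap W|\ge|\sigma|/(8h)$ for some $W\in\mathcal W$.*

*Proof.* See Appendix B. The construction tries to place diamonds greedily, and its failed attempts supply the containers.

Let $\mathrm{Proj}(y)$ maximize $\langle y,x\rangle$ over $x\in\mathcal X(G)$. As shown in [1], this is a longest path computation with vertex weights $y_v^2$.

> **Algorithm 1: Scan and Project**
> 1. Compute $N$ and $\mathcal C$. Generate five clones $Y_1,\dots,Y_5$ of $Y$.
> 2. Find $W\in\mathcal W$ maximizing $f(W)=\|(Y_1)_W\|_F^2-n|W|$, where the subscript $W$ selects rows. Put $\widehat W=W\cup\{S,T\}$.
> 3. Let $\widehat u_1$ be the top right singular vector of $(Y_2)_{\widehat W}$, and put $x_1=\mathrm{Proj}(Y_3\widehat u_1)$.
> 4. Put $\widehat u_2=Y_4^\top x_1/\|Y_4^\top x_1\|$, and output $\widehat x=\mathrm{Proj}(Y_5\widehat u_2)$.

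Since $f$ is additive, Step 2 is a dynamic program whose state is the last container, the number $t$ and the size $|W|$. This proves the running time. The error is analyzed in Appendix C.

### 3.2 A matching barrier

Consider the following testing problem on a matrix of signs. Its rows form $K_0$ known parts of $M$ rows each, and it has $L$ columns. Under the null, the entries are independent fair signs. Under the alternative, one uniformly random row of each part and a uniformly random set of $L_0$ columns are *planted*, and the entries where they meet are set to $+1$.

**Assumption 1.** Along any sequence with $M\to\infty$, $K_0=o(M)$, $L_0=o(\sqrt L)$ and $L$ polynomially related to $M$, no randomized polynomial-time test with polynomial advice has advantage bounded away from zero.

This is the non-uniform version of the $k$-part bipartite planted clique conjecture of Brennan and Bresler [13]. We allow advice because our graphs are arbitrary. Real arithmetic and Gaussian sampling are treated as unit-cost operations.

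**Theorem 4 (Hardness on every graph).** *Suppose Assumption 1 holds, and fix $\eta\in(0,1)$. Consider any sequence of triples $(G,n,\beta)$ with*
$$\Delta\to\infty,\qquad p,n\le\Delta^{O(1)},\qquad n\le\Delta^{1-\eta}/\beta^2 .$$
*No randomized polynomial-time estimator, even one that knows $\beta$, satisfies $\mathbb P(\ell(\widehat x,x_\star)\le1)\ge1/2$ for all $x_\star\in\mathcal X(G)$ along this sequence.*

*Proof.* See Appendix D.

Thus, when $p$ and $n$ are polynomial in $k$, both terms of (4) are necessary up to arbitrarily small powers of $k$. Theorem 4 accounts for $\Delta/\beta^2$, and Theorem 1 for $k/\beta$.

## 4 Examples

**Sector graphs.** The financial application in [1] uses completely connected layers of unequal sizes $w_1,\dots,w_k$, which its theorems do not cover. The minimax rate is given by $H=k+\sum_i\log w_i$.

**Complete layers.** Suppose all these sizes equal $w$, and view the graph as a grid with $w$ columns. For $r$ a power of 4, the diamond with $r$ elements fits in one column and $r$ layers. Repeating a two-by-two arrangement, the diamond with $r4^i$ elements fits in $2^i$ columns and $r2^i$ layers. Take $2^i\le\min\{k,w\}$ and then $r\le k/2^i$ as large as possible. With (3), this gives $\Delta\asymp k\min\{k,w\}$, the familiar threshold $\min\{k^2,p\}$ of sparse PCA.

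**Equal parameters, different thresholds.** Let $k$ and $w\ge4$ be powers of two with $w\log_2w\le k/2$. Take $k$ layers of $k$ vertices, and split the columns into cycles of length $w$. Join each vertex to the vertices of the next layer in its own column and the two neighbouring columns. For every $w$ this is a $(k^2+2,k,3)$-layer graph with $H\asymp k$. We claim that $\Delta\asymp kw$.

For the lower bound, repeat the two-by-two arrangement, leaving $2^i$ empty layers between the lower and upper pairs at step $i$. The diamond with $r4^i$ elements then fits in $2^i$ adjacent columns and $2^i(r+i)$ layers. Taking $2^i=w$ and $k/(8w)<r\le k/(2w)$ gives $\Delta>kw/8$.

For the upper bound, any subset containing more than half of $D_J$, $J\ge1$, meets both its lower and upper halves. Its comparability graph is therefore connected, so its image uses the columns of a single cycle. Hence $\Delta<2kw$.

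For fixed $\beta$, these graphs all have statistical sample complexity $\Theta(k)$. Under Assumption 1, their polynomial-time sample complexities realize every exponent of $k$ between 1 and 2.

## 5 Conclusions

On every DAG, the minimax error of path PCA is governed by $H$. The sample size at which polynomial-time estimators reach that error is governed by $\Delta$, where sufficiency is unconditional and necessity rests on Assumption 1. We do not know whether the factor $k^{2/h}$ can be removed in polynomial time.

## A Proof of Lemma 1 – Spread Prior

Two unit vectors in a ball of radius $1/4$ have inner product at least $7/8$. It therefore suffices to show that $\mathbb P(\langle\xi,\xi_0\rangle\ge7/8)\le q$ for each possible value $\xi_0$ of $\xi$. Put $\Lambda=\log|\mathcal P|$.

**Case $\Lambda<12k$.** Give $\xi$ independent symmetric entries $\pm k^{-1/2}$ on the $k$ interior vertices of a longest path. By symmetry and Hoeffding's inequality, the probability is at most $\min\{1/2,e^{-k/3}\}$. This is at most $q$ because $H<13k$.

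**Case $\Lambda\ge12k$.** Let $\nu(v)$ be the number of paths from $v$ to $T$, with $\nu(T)=1$. A uniformly random path $S=v_0,v_1,\dots,v_m=T$ is a Markov chain with transition probabilities $P(v,w)=\nu(w)/\nu(v)$ along edges. Define the nonnegative vector $\xi$ by
$$\xi_{v_i}^2=\frac1\Lambda\log\frac1{P(v_{i-1},v_i)}\qquad(1\le i\le m),$$
with zeros elsewhere. The sum telescopes, so $\|\xi\|=1$.

Let $A$ be a path that produces $\xi_0$, with $S$ removed. Then $|A|\le k+1$ and $\langle\xi,\xi_0\rangle\le\|\xi_A\|$. Moreover,
$$\mathbb E\exp(\Lambda\|\xi_A\|^2)=\sum_{\pi\in\mathcal P}\ \prod_{i\ge1:\,v_i\notin A}P(v_{i-1},v_i).$$

Group the paths according to the two sets $\pi\cap A$ and $I=\{i:v_i\in A\}\subseteq\{1,\dots,k+1\}$. There are at most $4^{k+1}$ groups. Since $G$ is acyclic, a group determines $v_i$ for each $i\in I$.

Fix a group. Consider the process started at $S$ that jumps to the prescribed vertex at times in $I$, moves according to $P$ at other times, and stops at $T$. For a path in the group, the product above is the probability that this process follows it. Each group therefore contributes at most 1. By Markov's inequality,
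$$\mathbb P(\|\xi_A\|\ge7/8)\le4^{k+1}e^{-3\Lambda/4}\le e^{3k-3\Lambda/4}\le e^{-\Lambda/2}\le q.\qquad∎$$

## B Proof of Lemma 2 – Containers

Let $b=2^s$ be the least power of two that is at least $\max\{2,k^{1/h}\}$. Then $b\le2k^{1/h}$ and $b^h\ge k$. For $v\preceq w$, put $I(v,w)=\{z\in\widehat V:v\prec z\preceq w\}$.

Fix a power of four $r$. The following procedure returns a placement, inside $I(v,w)\setminus F$, of the diamond with $rb^{2j}$ elements.

> **Algorithm 2: $\mathrm{Place}(j,v,w,F)$**
> 1. If $j=0$, take a longest chain in $I(v,w)\setminus F$ and cut it to at most $r$ vertices. Place that many elements of the diamond on it, following a linear extension, and return.
> 2. For each pair $(v',w')$ with $v\preceq v'\preceq w'\preceq w$, start from $C(v',w')=\emptyset$. Repeat $b$ times: call $\mathrm{Place}(j-1,v',w',F\cup C(v',w'))$ and add its image to $C(v',w')$. Record the final set as a container of *level* $j$.
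> 3. By dynamic programming, choose $v=v_0\preceq\dots\preceq v_b=w$ maximizing $\sum_{l=1}^b|C(v_{l-1},v_l)|$. Return the union of the $b^2$ placements that make up these $b$ containers.

We check that Step 3 gives a placement. The diamond splits into $b^2$ smaller diamonds according to the first $s$ bits of $g$ and of $a$. If an element of one lies below an element of another, then the first has the lexicographically smaller $g$-prefix. Assign the $b$ diamonds with the $l$-th $g$-prefix to the $b$ disjoint placements in $C(v_{l-1},v_l)$. The resulting map is injective and preserves order.

A container of level $i$ has at most $b\cdot rb^{2(i-1)}=rb^{2i-1}$ vertices. Call a union of containers $C_1\prec\dots\prec C_t$ a *series of length $t$*.

**Claim.** *Suppose $\mathrm{Place}(j,v,w,F)$ returns a placement of size $e$, and let $\sigma\subseteq I(v,w)$ be a chain of $rb^j$ vertices. There are sets $W_1,\dots,W_j\subseteq I(v,w)$, where $W_i$ is a series of at most $b^{j-i+1}$ containers of level $i$, such that*
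$$\frac e{b^j}\ge|\sigma\setminus F|-\sum_{i=1}^j|\sigma\cap W_i|. \tag{5}$$

*Proof.* For $j=0$, the set $\sigma\setminus F$ is an available chain with at most $r$ vertices, so (5) holds.

For $j\ge1$, cut $\sigma$ into $b$ equal consecutive pieces $\sigma_1,\dots,\sigma_b$. Put $v_0=v$, $v_b=w$, and $v_l=\max\sigma_l$ for $0<l<b$. Let $C_l=C(v_{l-1},v_l)$. By the maximization in Step 3, $e\ge\sum_l|C_l|$.

The $b$ calls that built $C_l$ have disjoint images, so one of them returned at most $|C_l|/b$ vertices. Its forbidden set was contained in $F\cup C_l$. The induction hypothesis for this call and the chain $\sigma_l$ provides series $W_{l,i}\subseteq I(v_{l-1},v_l)$ with
$$\frac{|C_l|}{b^j}\ge|\sigma_l\setminus F|-|\sigma_l\cap C_l|-\sum_{i<j}|\sigma_l\cap W_{l,i}| .$$
Sum over $l$, and take $W_j=\bigcup_lC_l$ and $W_i=\bigcup_lW_{l,i}$ for $i<j$. The intervals $I(v_{l-1},v_l)$ follow one another under $\prec$, so these are series of the stated lengths. ∎

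**The family.** Run $\mathrm{Place}(j,S,T,\emptyset)$ for every pair $(r,j)$ with $rb^j\le k$. Then $j\le h$, and each call makes at most $bp^2$ recursive calls, so the total time is $p^{O(h)}$. Let $\mathcal C$ consist of the nonempty recorded containers and all singletons of $\widehat V$.

Let $\widehat\Delta$ be the largest $rb^{2j}$ for which the run returned a placement of size greater than $rb^{2j}/2$. Then $\widehat\Delta\le\Delta$, and the runs with $j=0$ show that $\widehat\Delta>k/4$. Put $N=4b^2\widehat\Delta$, so that $k\le N\le16k^{2/h}\Delta$.

**Covering a chain.** Let $\sigma$ be a chain with $m\ge1$ vertices. If $m^2\le N$, then $\sigma$ itself belongs to $\mathcal W$, as a series of singletons.

Otherwise, let $j$ be least with $mb^j\ge4\widehat\Delta$. Since $m\le k<4\widehat\Delta$, we have $j\ge1$, and so
$$mb^j<4b\widehat\Delta\le N<m^2.$$
In particular $b^j<m$, and there is a power of four $r$ with $m/4<rb^j\le m$.

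Now $rb^{2j}>\widehat\Delta$, so the run for $(r,j)$ returned size $e\le rb^{2j}/2$. Applying (5) to $rb^j$ vertices of $\sigma$ gives
$$\sum_{i=1}^j|\sigma\cap W_i|\ge rb^j/2>m/8 .$$
Some $W_i$ therefore contains at least $m/(8h)$ vertices of $\sigma$. After empty containers are discarded, its length $t$ satisfies
$$t|W_i|\le b^{2(j-i+1)}\,rb^{2i-1}=rb^{2j+1}\le mb^{j+1}<N .$$
Hence $W_i\in\mathcal W$. ∎

## C Details in the proof of Theorem 3

The Chernoff bound $\mathbb P(\|u\|^2\le\epsilon n)\le(e\epsilon)^{n/2}$ shows that $\|u\|^2\ge e^{-3}n$ except with probability $e^{-n}$. Condition on such a $u$. The clones are
$$Y_i=\theta x_\star\bar u^\top+Z_i,\qquad\bar u=u/\|u\|,\qquad\theta^2=\beta\|u\|^2/5\ge c\beta n .$$
Put $\rho=1/(16h\log(ek))$ and $\tau=\log(20p)\le CH$. By (4),
$$\theta^2\rho\ge C_1\big(\sqrt{nNh\log p}+kh\log p\big), \tag{6}$$
where $C_1$ can be made as large as we wish. Each clone is used once. The exceptional events below have total probability at most $20e^{-\tau}=1/p$.

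**The scan.** Let $\mu(W)=\sum_{v\in W}x_{\star,v}^2$. We show that $\mu(\widehat W)\ge\rho/4$. This is clear if $\mu(\{S,T\})\ge1/2$, so assume $\mu(\widehat V)\ge1/2$.

Since $\sum_{m\le k}1/m\le\log(ek)$, there is an $m$ for which the $m$-th largest weight in $\widehat V$ is at least $1/(2m\log(ek))$. Lemma 2, applied to the $m$ heaviest vertices, gives $W_\star\in\mathcal W$ with $\mu(W_\star)\ge\rho$.

The variable $f(W)+n|W|$ is $\chi^2$ with $n|W|$ degrees of freedom and noncentrality $\theta^2\mu(W)$. For each series of length $t$, apply (G2) with deviation parameter $t\log(2|\mathcal C|)+\tau\le Cth\log p$. There are at most $|\mathcal C|^t$ such series, so the union bound over all $t$ costs $2e^{-\tau}$. Using $t|W|\le N$, $t\le k$ and (6), we obtain
$$|f(W)-\theta^2\mu(W)|\le\theta^2\mu(W)/2+\theta^2\rho/16\qquad\text{for all }W\in\mathcal W .$$
Comparing the maximizer with $W_\star$ gives $\frac32\mu(\widehat W)\ge\rho/2-\rho/8$, as required.

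**The singular vector.** This step is a rank-one perturbation bound of the kind proved in [16]. Write $A=(Y_2)_{\widehat W}=\alpha a\bar u^\top+Z$, with $\|a\|=1$ and $m\le N+2$ rows. By (6), $\alpha^2\ge\theta^2\rho/4$ exceeds a large multiple of $\sqrt{(m+\tau)(n+\tau)}$.

Suppose $m\le n$. By (G1), $\|Z\bar u\|\le\alpha/32$ and $\|ZZ^\top-nI\|\le\alpha^2/16$. Hence
$$\|AA^\top-nI-\alpha^2aa^\top\|\le\alpha^2/8 .$$
It follows that the top left singular vector $\widehat a$ has $\langle\widehat a,a\rangle^2\ge3/4$, and that $\|A\|^2\le n+2\alpha^2$. Therefore
$$|\langle\widehat u_1,\bar u\rangle|=\frac{|\widehat a^\top A\bar u|}{\|A\|}\ge\frac{\alpha/2}{\sqrt{n+2\alpha^2}} .$$
If $m>n$, the same argument for $A^\top$ gives $\langle\widehat u_1,\bar u\rangle^2\ge3/4$ directly. In both cases, (6) together with $N\ge k$ and $H\le2k\log p$ gives
$$\theta^2\langle\widehat u_1,\bar u\rangle^2\ge c\min\{\theta^2,\theta^4\rho/n\}\ge cC_1H. \tag{7}$$

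**The projections.** Let $\gamma>0$, $g\sim N(0,I_p)$ and $x=\mathrm{Proj}(\gamma x_\star+g)$. Optimality gives
$$\frac\gamma2\|x-x_\star\|^2\le\langle g,x-x_\star\rangle\le\|x-x_\star\|\max_{\pi\in\mathcal P}\|g_{\pi\cup\pi_\star}\| .$$
By (G1) and a union bound over paths, except with probability $2e^{-\tau}$,
$$\|x-x_\star\|\le C\sqrt H/\gamma. \tag{8}$$
For $\gamma<0$ the same holds with $-x_\star$ and $|\gamma|$.

By (7) and (8), $|\langle x_1,x_\star\rangle|\ge1/2$. Next, $Y_4^\top x_1=\theta\langle x_1,x_\star\rangle\bar u+g'$ with $g'\sim N(0,I_n)$. Since $\theta^2$ exceeds a large multiple of $\tau$, we have $|\langle g',\bar u\rangle|\le\theta/4$ and $\|g'\|\le\sqrt n+\theta$. Thus
$$|\langle\widehat u_2,\bar u\rangle|\ge\frac{\theta}{4(2\theta+\sqrt n)} .$$
A second use of (8) gives $\ell(\widehat x,x_\star)\le C\sqrt H\,(1/\theta+\sqrt n/\theta^2)\le C\delta$. ∎

## D Proof of Theorem 4 – The Reduction

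Suppose such an estimator exists. We construct a test that violates Assumption 1.

**Parameters.** Write $\Delta=4^J$ and fix a placement $\phi$ of more than half of $D_J$. Put
$$j=\lceil2/\eta\rceil,\qquad s=\lfloor J/(j+1)\rfloor,\qquad M=2^s,\qquad K=\lceil M/\log M\rceil .$$
Then $\Delta=M^{2j+2+o(1)}$. Let $j'\ge1$ be least with $n_0:=(KM)^{j'}\ge n$, so that $n_0\le nM^2$. Since $j'$ is bounded, we may pass to a subsequence on which it is constant. Put $t=j+j'$.

We use the testing problem with $K_0=tK$, $L=M^{10t}$ and $L_0=\lfloor\sqrt L/\log M\rfloor$. Divide its parts into $t$ *modes* of $K$ parts each. We consider tuples that take one row from each of several modes, and call a tuple planted if all its rows are planted.

**Step 1: a Gaussian array.** We produce an array indexed by $t$-tuples. Given the planted sets, it will be within $o(1)$ in total variation of an array of independent unit-variance Gaussians. The means will be $\kappa\asymp(\log M)^{-3/2}$ on planted tuples and zero elsewhere. Under the null, nothing is planted.

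We use the rejection kernel of [12, Lemma 5.4]. For an integer $Q$, this is a randomized map computable in time $\mathrm{poly}(Q)$. It sends a fair sign to $N(0,1)$ and the sign $+1$ to $N(\kappa_0,1)$, each up to $O(Q^{-3})$ in total variation, where $\kappa_0\asymp(\log Q)^{-1/2}$.

Apply it with $Q=KML$ to each entry of the last mode. Up to $o(1)$ in total variation, we obtain a $KM\times L$ matrix
$$B=\kappa_0\,z\,\mathbf 1_U^\top+\Gamma,$$
where $z$ indicates the planted rows, $U$ is the set of planted columns, and $\Gamma$ is standard Gaussian.

Let $\Pi$ be the matrix with one row for each of the $P=(KM)^{t-1}$ tuples from the other modes, equal to the entrywise product of the rows in that tuple. The array is $\Pi B^\top/\sqrt L$. Given $\Pi$ and the planted sets, its $KM$ columns are independent Gaussian vectors with covariance $I+E=\Pi\Pi^\top/L$.

The diagonal of $E$ vanishes. Outside $U$, the entrywise product of two distinct rows of $\Pi$ consists of independent fair signs. Hence
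$$\mathbb E\|E\|_F^2\le P^2(L+L_0^2)/L^2\le2P^2/L .$$
Similarly, $\Pi\mathbf 1_U=L_0z'+e$, where $z'$ indicates the planted tuples and $\mathbb E\|e\|^2\le PL_0$.

Put $\kappa=\kappa_0L_0/\sqrt L$. By Pinsker's inequality, each column is within $C(\|E\|_F+\|e\|/\sqrt L)$ of its target law in total variation. The expected total error is at most $C(KM)^tL^{-1/4}=o(1)$.

Reshape the array as a matrix. Its rows are indexed by tuples from the first $j$ modes, and its $n_0$ columns by tuples from the last $j'$ modes.

**Step 2: mapping the rows into $G$.** Cut the first $s(j+1)$ bit positions of $D_J$ into segments of length $s$, numbered $0,\dots,j$. Write $g^i,a^i\in\{0,1\}^s$ for the bits in segment $i$.

In each of the first $j$ modes, label the $K$ parts by distinct strings in $\{0,1\}^s$. Within each part, label the $M$ rows by all such strings. Send a tuple $(v_1,\dots,v_j)$ to the element of $D_J$ with
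$$g^{i-1}=\text{the label of the part of }v_i,\qquad a^i=\text{the label of }v_i\text{ within its part},$$
for $1\le i\le j$. The remaining bits take fixed values common to all tuples. This map is injective.

The planted tuples are sent to a chain. Indeed, suppose two of them first differ in mode $i$. Each part has only one planted row, so their strings $g^{i-1}$ differ. Their strings $a^{i-1}$ agree, as do all earlier segments. Their first difference is therefore in $g$, and they are comparable.

If the part labels and the common bits are chosen at random, a uniformly random tuple is sent to a uniformly random element of $D_J$. We may thus fix a choice for which more than half of the tuples land in the domain of $\phi$. This choice, together with $\phi,G,n,\beta$, is the advice.

Move the rows indexed by these tuples to their images under $\phi$, and discard the other rows. Fill the remaining vertices of $G$ with fresh Gaussian noise. Under the null, the resulting $p\times n_0$ matrix $A$ is pure noise. Under the alternative, if $m\ge1$ planted tuples survive, then
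$$A=\theta_mx\bar u^\top+Z,\qquad x\in\mathcal X(G),\quad\|\bar u\|=1,\quad\theta_m^2=\kappa^2mK^{j'} .$$

There are exactly $K^j$ planted tuples from the first $j$ modes, and all tuples are equally likely to be planted. So $m\le K^j$ and $\mathbb Em>K^j/2$, which gives $m\ge K^j/4$ with probability at least $1/3$. For such $m$,
$$\theta_m^2\ge M^{j-o(1)}\sqrt{n_0},\qquad\frac{\theta_m^4}{\beta^2n_0^2}\ge\frac{M^{2j-2-o(1)}}{\Delta^{1-\eta}}\to\infty. \tag{9}$$
The limit holds because $(2j+2)\eta>4$.

**Step 3: the test.** Clone $A$ into $A_1$ and $A_2$. For each integer $m'\in[K^j/4,K^j]$, draw a Haar orthogonal $n_0\times n_0$ matrix $O$, a variable $R\sim\chi_{n_0}$ and fresh noise $Z'$. Form
$$Y=\gamma A_1O+\sqrt{1-\gamma^2}\,Z',\qquad\gamma=\min\{1,\sqrt{2\beta}\,R/\theta_{m'}\}.$$
Run the estimator on the first $n$ columns of $Y$. Declare the alternative if, for some $m'$, its output satisfies
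$$\|A_2^\top\widehat x\|^2\ge n_0+M\sqrt{n_0}.$$

Under the null, each statistic is $\chi^2_{n_0}$. By (G2) with $\tau=M/16$, the test errs with probability at most $2K^je^{-M/16}+o(1)=o(1)$.

Under the alternative, condition on planted sets with $m\ge K^j/4$, and consider the guess $m'=m$. By (9) and Markov's inequality, $\gamma<1$ with probability $1-o(1)$. On that event the signal in $Y$ is $\sqrt\beta\,x(RO^\top\bar u)^\top$. Since $RO^\top\bar u$ is standard Gaussian and independent of the noise in $Y$, the law of $Y$ is within $o(1)$ of model (2).

With probability at least $1/2-o(1)$ we therefore have $\ell(\widehat x,x)\le1$, that is, $\langle\widehat x,x\rangle^2\ge1/2$. The noise in $A_2$ is independent of $\widehat x$, so the statistic is then $\chi^2$ with noncentrality at least $\theta_m^2/4$. By (9), $j\ge3$ and (G2), it exceeds the threshold with probability $1-o(1)$.

The test runs in polynomial time and has advantage at least $1/6-o(1)$. This contradicts Assumption 1. ∎
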